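# A Short Proof of Global Convergence for Nuclear-norm Regularized Optimization Through Burer–Monteiro Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the main theorem of Lee, Liang, Tang, and Toh, which states that their algorithm BM-Global converges to the global optima of a nuclear-norm-regularized convex problem. The proof uses one inequality, which compares an inexact proximal gradient step with an arbitrary test point. One test point bounds the iterates, and a second sends the objective gap to zero. No convergence of step lengths or subgradients is needed. The same approach recovers the rate theorems for the algorithm and weakens their accuracy requirements.

**Keywords:** inexact proximal gradient, global convergence, Burer–Monteiro decomposition, nuclear-norm regularization

## 1 Introduction

We study the convex matrix problem

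$$
\min_{X\in\mathbb R^{m\times n}}\ F(X):=f(X)+\Psi(X),\qquad \Psi(X):=\lambda\|X\|_*+\delta_{\mathcal X}(X). \tag{CVX}
$$

Here $f$ is convex, is bounded below, and has a Lipschitz-continuous gradient. The norm $\|\cdot\|_*$ is the nuclear norm, and $\delta_{\mathcal X}$ is the indicator function of a nonempty closed convex set. The weight $\lambda\ne0$ may be negative if $\Psi$ remains convex.

The algorithm BM-Global of Lee et al. (2024) solves (CVX) by alternating two operations. One is local descent on the Burer–Monteiro (BM) factors of $X=WH^\top$. The other is an inexact proximal gradient (PG) step with error at most $\epsilon_t$. Their main theorem states that the iterates approach the solution set whenever $\sum_t\epsilon_t^2<\infty$. The obstacle is that neither usual measure of progress is monotone: the BM phase can move away from the solutions, and the PG step can raise the objective.

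The original proof goes through stationarity. It sums a perturbed descent inequality, then uses the Cauchy–Schwarz inequality and the quadratic formula to show that the step lengths are square-summable. Lipschitz continuity of $\nabla f$ turns this into a vanishing sequence of subgradients. Outer semicontinuity of $\partial F$ then shows that limit points are optimal, and a further estimate handles the objective values.

In this work, we replace that chain by the inequality

$$
F(X_{t+1})\le F(Z)+C\big(\|Z-\tilde X_t\|^2+\epsilon_t^2\big)\qquad\text{for all } Z, \tag{1}
$$

where $\tilde X_t$ and $X_{t+1}$ are the input and output of the PG step. The step length does not appear in (1). Taking $Z=\tilde X_t$ gives boundedness, and moving $Z$ slightly toward a solution gives convergence. The complete proof consists of Lemma 1 and Theorem 2 below.

The remaining results are supplements. Convergence holds as soon as $\epsilon_t\to0$. The $O(t^{-1})$ rate needs only $\epsilon_t=O(t^{-1})$, where Lee et al. require $O(t^{-2})$ under the same stepsize rule. We also recover their error-bound rates and prove rank identification directly for both of their applications.

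### 1.1 Related Works

**Analyses of BM-Global.** The first line of our estimate (6) appears in the rate analysis of Lee et al. (2024), where $Z$ is then fixed at a solution. Our change is to leave $Z$ free and maximize over the step length. Hou et al. (2025a,b) adopt the same alternation in solvers for semidefinite programs, and Ma et al. (2026) analyze a related scheme for least-squares losses. We know of no earlier simplification of the general theorem.

**Comparison with a test point.** Testing along the segment from the iterate to a solution is a standard idea, found in Nesterov (2013) and in Lee and Wright (2019, Lemma 5). Lee et al. use the latter for their error-bound rates. The closest predecessor of (1) is Lemma 1 of Doikov and Nesterov (2020). It has the same form, but its proof needs the model to majorize $F$. For an $L$-Lipschitz gradient, it covers stepsizes up to $1/L$. The theorem considered here allows stepsizes close to $2/L$, for which majorization can fail.

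**Errors and identification.** Stability under nonsummable errors is known for other methods; see Solodov and Zavriev (1998) and Zaslavski (2011). Our induction for the sublinear rates is of the type used by Chung (1954). The rank argument is the familiar combination of strict complementarity and semicontinuity, developed in general by Fadili et al. (2018).

### 1.2 Organization

Section 2 fixes notation. Section 3 recalls the algorithm and proves (1). Section 4 proves the main theorem and then the supplements, and Section 5 concludes.

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The symmetric and the positive semidefinite $q\times q$ matrices form $\mathbb S^q$ and $\mathbb S^q_+$. The optimal value of (CVX) is $F^*$ and its solution set is $\Omega^*$. The function $F$ is proper, convex, and lower semicontinuous.

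If $\lambda>0$, then $F$ is coercive, because $F(X)\ge\inf f+\lambda\|X\|$. Lee et al. assert coercivity for $\lambda<0$ too, but there it can fail. For $m=n=1$, $f=0$, $\lambda=-1$, and $\mathcal X=[0,\infty)$, the objective is unbounded below. **When $\lambda<0$, we therefore assume throughout that $F$ is coercive.** Coercivity is among the conclusions of their theorem, so this excludes only instances for which that theorem is false.

## 3 Algorithmic framework

BM-Global takes parameters $\delta\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$, nonnegative tolerances $\epsilon_t\to0$, and any starting point $X_0=W_0H_0^\top\in\mathcal X$. Iteration $t$ begins with the BM phase, which returns a point $\tilde X_t$ with

$$
F(\tilde X_t)\le F(X_t). \tag{2}
$$

Nothing else about this phase will be used. An inexact PG step from $\tilde X_t$ then produces $X_{t+1}$.

### 3.1 Inexact Proximal Gradient Step

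For a stepsize $\alpha_t\in[\alpha_{\min},\alpha_{\max}]$, let

$$
Q_t(Y):=\langle\nabla f(\tilde X_t),Y-\tilde X_t\rangle+\frac{\|Y-\tilde X_t\|^2}{2\alpha_t}+\Psi(Y)-\Psi(\tilde X_t).
$$

The new iterate must admit some $G_t\in\partial Q_t(X_{t+1})$ of norm at most $\epsilon_t$. With $D_t:=X_{t+1}-\tilde X_t$, this means

$$
S_t:=G_t-\nabla f(\tilde X_t)-D_t/\alpha_t\in\partial\Psi(X_{t+1}),\qquad\|G_t\|\le\epsilon_t. \tag{3}
$$

The step must also satisfy one of the two rules

$$
f(X_{t+1})\le f(\tilde X_t)+\langle\nabla f(\tilde X_t),D_t\rangle+\frac{\delta}{\alpha_t}\|D_t\|^2, \tag{4}
$$

$$
F(X_{t+1})\le F(\tilde X_t)+\delta\,Q_t(X_{t+1}). \tag{5}
$$

The main theorem concerns (4). The Lipschitz condition on $\nabla f$ ensures that admissible stepsizes exist, and we have no other use for it.

**Lemma 1.** *If (3) and (4) hold, then (1) holds with $C:=\max\{\alpha_{\min}^{-1},\alpha_{\max}\}/(1-\delta)$.*

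**Proof.** Write $\alpha=\alpha_t$, $\epsilon=\epsilon_t$, $d=\|D_t\|$, and $z=\|Z-\tilde X_t\|$. By (4) and the convexity of $f$, and by (3),

$$
\begin{aligned}
f(X_{t+1})&\le f(Z)+\langle\nabla f(\tilde X_t),X_{t+1}-Z\rangle+\delta d^2/\alpha,\\
\Psi(X_{t+1})&\le\Psi(Z)+\langle S_t,X_{t+1}-Z\rangle.
\end{aligned}
$$

We add these, apply the Cauchy–Schwarz inequality, and maximize the resulting concave quadratic over $d$:

$$
\begin{aligned}
F(X_{t+1})-F(Z)
&\le\big\langle G_t-D_t/\alpha,\ D_t+(\tilde X_t-Z)\big\rangle+\frac{\delta}{\alpha}d^2\\
&\le\epsilon z+\frac{z+\alpha\epsilon}{\alpha}\,d-\frac{1-\delta}{\alpha}\,d^2\\
&\le\epsilon z+\frac{(z+\alpha\epsilon)^2}{4(1-\delta)\alpha}.
\end{aligned}\tag{6}
$$

Each of the last two terms is at most $\dfrac{z^2/\alpha+\alpha\epsilon^2}{2(1-\delta)}$, which gives (1). ∎

## 4 Analysis

We prove the main theorem first, and then turn to rates and rank identification. Throughout,

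$$
\Delta_t:=F(X_t)-F^*,\qquad\tilde\Delta_t:=F(\tilde X_t)-F^*,
$$

so that $0\le\tilde\Delta_t\le\Delta_t$ by (2).

### 4.1 Global Convergence and Worst-case Rates

The following is the global convergence theorem of Lee et al. (2024, Section 4.1).

**Theorem 2.** *The function $F$ is coercive, and $\Omega^*$ is nonempty and compact. Suppose that BM-Global is run with rule (4) and $\sum_t\epsilon_t^2<\infty$. Then, from any initialization,*

$$
F(X_t)\to F^*\qquad\text{and}\qquad\operatorname{dist}(X_t,\Omega^*)\to0.
$$

*The sequence $\{X_t\}$ has a limit point, and all its limit points lie in $\Omega^*$. All these conclusions hold for $\{\tilde X_t\}$ as well.*

**Proof.** By Section 2, $F$ is coercive and lower semicontinuous. Its level sets are therefore compact, and $\Omega^*$ is nonempty and compact. Fix $X^*\in\Omega^*$.

First take $Z=\tilde X_t$ in (1). With (2), this gives $\Delta_{t+1}\le\Delta_t+C\epsilon_t^2$, so $\{\Delta_t\}$ is bounded. Both sequences of iterates thus stay in one level set, and $\|\tilde X_t-X^*\|\le R$ for some constant $R$.

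Next fix $\mu\in(0,1]$ and take $Z=(1-\mu)\tilde X_t+\mu X^*$. By convexity and (2),

$$
\Delta_{t+1}\le(1-\mu)\Delta_t+C(\mu^2R^2+\epsilon_t^2).
$$

The finite number $\ell:=\limsup_t\Delta_t$ hence satisfies $\ell\le(1-\mu)\ell+C\mu^2R^2$, that is, $\ell\le C\mu R^2$. Letting $\mu\downarrow0$ gives $\Delta_t\to0$, and so $\tilde\Delta_t\to0$.

Both sequences of iterates are bounded, so they have limit points. By lower semicontinuity, every limit point lies in $\Omega^*$. Finally, the distance from a bounded sequence to its set of limit points tends to zero. ∎

This completes the proof of the main theorem. For the supplements, we record the recursion just used in a form valid under both stepsize rules.

**Lemma 3.** *Let $r_t:=\operatorname{dist}(\tilde X_t,\Omega^*)$. If each step satisfies (4) or (5), then*

$$
\Delta_{t+1}\le(1-\delta\mu)\Delta_t+c\mu^2r_t^2+C\epsilon_t^2\qquad\text{for all }\mu\in[0,1] \tag{7}
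$$

*with $c=C$. If every step satisfies (5), one may take $c=\delta/(2\alpha_{\min})$ instead.*

**Proof.** Let $X^*$ be the solution nearest to $\tilde X_t$, and let $Z=(1-\mu)\tilde X_t+\mu X^*$. Then $\|Z-\tilde X_t\|=\mu r_t$ and $F(Z)\le F(\tilde X_t)-\mu\tilde\Delta_t$. Under (4), the claim follows from (1), since $(1-\mu)\tilde\Delta_t\le(1-\delta\mu)\Delta_t$.

Under (5), put $u=\|X_{t+1}-Z\|$. The strong convexity of $Q_t$ and then the convexity of $f$ give

$$
Q_t(X_{t+1})\le Q_t(Z)+\epsilon_tu-\frac{u^2}{2\alpha_t}
\le-\mu\tilde\Delta_t+\frac{\mu^2r_t^2}{2\alpha_t}+\frac{\alpha_t\epsilon_t^2}{2}.
$$

Substituting into (5) and using (2) yields (7) with $c=\delta/(2\alpha_{\min})$, which is at most $C$. ∎

Beyond implying $\epsilon_t\to0$, square-summability served in Theorem 2 only to bound $\{\Delta_t\}$. It is unnecessary even for that.

**Theorem 4.** *The conclusions of Theorem 2 hold whenever $\epsilon_t\to0$ and each step satisfies (4) or (5).*

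**Proof.** Fix $X^*\in\Omega^*$. By coercivity, there is $\rho>0$ with $F(X)\ge F^*+1$ whenever $\|X-X^*\|=\rho$. Convexity then gives $\|X-X^*\|\le\rho\max\{1,F(X)-F^*\}$ for all $X$. Hence $r_t\le\rho b_t$, where $b_t:=\max\{1,\Delta_t\}$.

Fix $s\in(0,1]$ with $cs\rho^2\le\delta/2$. Taking $\mu=s/b_t$ in (7) gives

$$
\Delta_{t+1}\le b_t-\delta s/2+C\epsilon_t^2.
$$

So $b_{t+1}\le b_t$ for all large $t$. Thus $\{\Delta_t\}$ is bounded, and $r_t\le R$ for some $R$. Upper limits in (7) now give $\limsup_t\Delta_t\le c\mu R^2/\delta$ for every $\mu\in(0,1]$, and we conclude as in Theorem 2. ∎

Faster rates follow from the error bound

$$
\zeta\operatorname{dist}(X,\Omega^*)\le(F(X)-F^*)^\theta\qquad\text{for all }X\in\mathcal X, \tag{8}
$$

where $\zeta>0$, $\theta\in[0,1]$, and $0^0:=1$. The next theorem contains the convergence rates in both rate theorems of Lee et al. With $c=\delta/(2\alpha_{\min})$, the factor $M$ is exactly theirs.

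**Theorem 5.** *Suppose that each step satisfies (4) or (5). The following bounds hold for $\Delta_t$, and hence for $\tilde\Delta_t$.*

*(i) If $\epsilon_t=O(t^{-1})$, then $\Delta_t=O(t^{-1})$.*

*(ii) Let (8) hold with $\theta<1/2$, and put $p:=1/(1-2\theta)$. If $\epsilon_t^2=O(t^{-p-1})$, then $\Delta_t=O(t^{-p})$.*

*(iii) Let (8) hold with $\theta\ge1/2$, and put $M:=\min_{\mu\in[0,1]}(1-\delta\mu+c\mu^2/\zeta^2)\in(0,1)$. If $\sum_t\epsilon_t^2/M^t<\infty$, then $\Delta_t=O(M^t)$.*

**Proof of (i) and (ii).** In case (i), set $\theta=0$ and $p=1$. In both cases $r_t^2$ is at most a constant times $\Delta_t^{2\theta}$, by Theorem 4 and by (8), respectively. For $t\ge t_0:=\lceil(p+1)/\delta\rceil$, take $\mu=(p+1)/(\delta t)$ in (7). For some constant $B$, we get

$$
\Delta_{t+1}\le\Big(1-\frac{p+1}{t}\Big)\Delta_t+B\big(t^{-2}\Delta_t^{2\theta}+t^{-p-1}\big).
$$

Since $2\theta<1$, we can choose $K\ge t_0^p\Delta_{t_0}$ with $K\ge B(K^{2\theta}+1)$. Note that $2\theta p+2=p+1$. Therefore $\Delta_t\le Kt^{-p}$ implies

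$$
\Delta_{t+1}\le K\big(t^{-p}-p\,t^{-p-1}\big)\le K(t+1)^{-p},
$$

where the last step uses the convexity of $x\mapsto x^{-p}$. Induction from $t_0$ finishes the argument.

**Proof of (iii).** By Theorem 4, $\Delta_t\le1$ for all large $t$. For such $t$, (8) gives $r_t^2\le\Delta_t/\zeta^2$, so (7) yields $\Delta_{t+1}\le M\Delta_t+C\epsilon_t^2$. Dividing by $M^{t+1}$ and summing shows that $\Delta_t/M^t$ is bounded. ∎

### 4.2 Rank identification

Lee et al. derive rank identification from the theory of partial smoothness. We give a direct argument in two settings:

- **(a)** $\mathcal X=\mathbb R^{m\times n}$ and $\lambda>0$.
- **(b)** $m=n$ and $\mathcal X=\{PYP^\top:Y\in\mathbb S^q_+\}$, where $P\in\mathbb R^{n\times q}$ has orthonormal columns.

Their matrix completion problem falls under (a). Their quadratic semidefinite programs fall under (b), with the columns of $P$ spanning the orthogonal complement of the all-ones vector.

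**Theorem 6.** *Let $\epsilon_t\to0$, and let $\tilde X_{t_i}\to X^*\in\Omega^*$ along a subsequence.*

*(i) For any $\mathcal X$, we have $X_{t_i+1}\to X^*$.*

*(ii) In settings (a) and (b), if $0\in\operatorname{relint}\partial F(X^*)$, then $\operatorname{rank}X_{t_i+1}=\operatorname{rank}X^*$ for all large $i$.*

**Proof of (i).** By (3), the proximal map of $\alpha_t\Psi$ sends $\tilde X_t-\alpha_t(\nabla f(\tilde X_t)-G_t)$ to $X_{t+1}$. By optimality, it sends $X^*-\alpha_t\nabla f(X^*)$ to $X^*$. As this map is nonexpansive,

$$
\|X_{t+1}-X^*\|\le\|\tilde X_t-X^*\|+\alpha_{\max}\big(\|\nabla f(\tilde X_t)-\nabla f(X^*)\|+\epsilon_t\big).
$$

The right-hand side tends to zero along $\{t_i\}$.

**Proof of (ii).** We exhibit a continuous matrix-valued map $T$ such that

$$
\operatorname{rank}X\le\dim\ker T(S)\quad\text{for }S\in\partial\Psi(X),\qquad\text{with equality for }S\in\operatorname{relint}\partial\Psi(X). \tag{9}
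$$

In setting (a), let $X=U\Sigma V^\top$ be a compact singular value decomposition. The formula of Watson (1992) states that

$$
\partial\Psi(X)=\{\lambda(UV^\top+N):U^\top N=0,\ NV=0,\ \|N\|_2\le1\}.
$$

The relative interior corresponds to $\|N\|_2<1$. So $T(S):=\lambda^2I-SS^\top=\lambda^2(I-UU^\top-NN^\top)$ satisfies (9).

In setting (b), let $X=PYP^\top$ and $T(S):=\lambda I-\frac12P^\top(S+S^\top)P$. Since $\Psi(X)=\lambda\operatorname{tr}Y$, we have $S\in\partial\Psi(X)$ exactly when $\langle T(S),Y'-Y\rangle\ge0$ for all $Y'\in\mathbb S^q_+$. Equivalently, $T(S)$ lies in the cone $\{N\in\mathbb S^q_+:NY=0\}$. The affine map $T$ is onto $\mathbb S^q$, so it maps $\partial\Psi(X)$ onto this cone, and relative interior onto relative interior. The relative interior of the cone consists of its members whose kernel equals the range of $Y$. This proves (9).

By (i) and (3), $S_{t_i}\to S^*:=-\nabla f(X^*)$, which lies in $\operatorname{relint}\partial\Psi(X^*)$ by assumption. Rank is lower semicontinuous, so for all large $i$,

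$$
\operatorname{rank}X^*\le\operatorname{rank}X_{t_i+1}\le\dim\ker T(S_{t_i})\le\dim\ker T(S^*)=\operatorname{rank}X^*.\qquad∎
$$

**Remark 7.** Lee et al. state (ii) for a wider class of sets $\mathcal X$, but it can fail even for an affine one. Take $f=0$, $\lambda=1$, and

$$
\mathcal X=\Big\{X(s):=\begin{pmatrix}1&s\\ s&0\end{pmatrix}:s\in\mathbb R\Big\},\qquad\text{so that}\qquad F(X(s))=\sqrt{1+4s^2}.
$$

The unique solution $X(0)$ has rank one. The set $\partial F(X(0))=\{S:S_{12}+S_{21}=0\}$ is a subspace, so it contains $0$ in its relative interior. Run the algorithm with $\tilde X_t=X_t=X(s_t)$, $\alpha_t=1$, and $\epsilon_t=0$. Then (4) holds, and

$$
s_t=s_{t+1}\Big(1+2\big/\sqrt{1+4s_{t+1}^2}\Big).
$$

If $s_0\ne0$, every iterate has rank two, although $X_t\to X(0)$ by Theorem 2.

## 5 Conclusions

Global convergence of BM-Global follows from inequality (1), evaluated at two test points. The BM phase causes no difficulty because the resulting recursion involves only objective values and a bound on a level set. The arguments of Section 4.1 use the nuclear norm only for coercivity. They therefore apply to any proper closed convex regularizer that makes $F$ coercive, with arbitrary nonincreasing steps between the inexact PG steps.
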